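\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\by}{\bar y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algo}{\textup{\texttt{HYDRA}}}
\newcommand{\Step}{\textup{\texttt{Step}}}
\newcommand{\Upd}{\textup{\texttt{Update}}}

\title{\bfseries HYDRA: Near-Optimal Adaptive Dynamic Regret for\\
Non-Stationary Dueling Bandits without a Condorcet Winner}
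\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed dueling bandits in which the preferences may change in each of $T$
rounds, while the winner changes an unknown number $S$ of times. Kleine Buening and Saha
obtained dynamic regret $\tO(K\sqrt{(S+1)T})$ when every round has a Condorcet winner. We
remove this assumption and lower the bound at the same time. Our algorithm has dynamic regret
$\tO(K^{3/4}\sqrt{(S+1)T})$ against von Neumann winners, which exist for every preference
matrix and agree with the Condorcet winner when there is one. We also prove that the exponent
$3/4$ cannot be improved for general preferences. Since the factor $\sqrt K$ is attainable when
$S$ is known, not knowing $S$ costs a factor $K^{1/4}$, up to logarithms.
\end{abstract}

\section{Introduction}

In dueling bandits \cite{yue}, a learner repeatedly picks two out of $K$ arms and is told which
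one won a noisy comparison. The model suits rankers and recommender systems, whose users find it
easier to compare two options than to score one. Tastes move over time in these applications.
This has led to the study of \emph{dynamic regret}, which charges the learner against the
winner of the current round \cite{sg,kbh}.

Kleine Buening and Saha \cite{bs} showed that only changes of the winner need to be paid for,
and that their number need not be known. Suppose that every round has a Condorcet winner, an arm
that beats all others, and that it stays the same during phases of lengths $L_0,\dots,L_S$.
Their main theorem bounds the expected dynamic regret of their algorithm \texttt{ANACONDA} by
\begin{equation}\label{eq:old}
O\Big(\log^3(T)\,K\sum_{i=0}^S\sqrt{L_i}\Big).
\end{equation}
However, a Condorcet winner may fail to exist as soon as three users rank three arms. Their
concluding section asks what can be done in that case. We put the question as follows.
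\begin{quote}
\textbf{Q.1:} \emph{Does an adaptive bound that counts only winner switches hold for arbitrary
preference matrices?}
\end{quote}
Moreover, \eqref{eq:old} is linear in $K$, whereas an algorithm that is told $S$ pays only
$\sqrt K$ \cite{sg}.
\begin{quote}
\textbf{Q.2:} \emph{What is the best dependence on $K$ that such a bound can have?}
\end{quote}

\subsection{Our Contributions}

We settle both questions up to logarithmic factors, which $\tO$ hides. Our benchmark is the von
Neumann winner \cite{dudik}, a distribution over arms that no arm beats.

\begin{itemize}
\item \textbf{A Smaller Bound without the Condorcet Assumption (Q.1).} Our algorithm \algo\ has
dynamic regret $\tO(K^{3/4}\sum_i\sqrt{L_i})$ on every preference sequence, in expectation and
with high probability (Theorem~\ref{thm:main}). It is told nothing about the phases. On
Condorcet sequences the regret and the phases are those of \cite{bs}, and the factor $K$ in
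\eqref{eq:old} becomes $K^{3/4}$. The bound also holds for approximate winners.

\item \textbf{A Matching Lower Bound (Q.2).} For $T\ge K^5$, any algorithm with expected regret
at most $\kappa\sqrt{(S+1)T}$ for all $S$ has $\kappa=\Omega(K^{3/4}/\log^2K)$
(Corollary~\ref{cor:lower}). This holds even if the matrices are fixed in advance and the
winner is unique in every round.

\item \textbf{The Trade-Off with a Fixed Winner.} For each $\theta\in[1,K^{1/4}]$, \algo\ can be
run so that its regret is $\tO(\theta\sqrt{KT})$ if the winner never changes, and
$\tO((K/\theta)\sum_i\sqrt{L_i})$ in general. Our lower bound shows that this trade-off is
optimal for every such $\theta$.
\end{itemize}

\subsection{Related Works}

Saha and Gupta \cite{sg} obtain regret $\tO(\sqrt{K(S+1)T})$ against any benchmark with $S$
switches, pure or mixed, if $S$ is known. Without this knowledge their bound is
$\tO((S+1)\sqrt{KT})$, which is smaller than ours for $S\le\sqrt K$ but grows linearly in $S$.
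Suk and Agarwal \cite{sa23} reduce the factor $K$ in \eqref{eq:old} to $\sqrt K$, and count only
significant switches, under strong stochastic transitivity and the stochastic triangle
inequality. In \cite{sa24} they obtain a $T^{2/3}$ rate under a weaker identifiability
condition. The assumptions of both results imply a Condorcet winner. For multi-armed bandits,
adapting to the number of switches costs at most logarithmic factors, both with stochastic
rewards \cite{ago,sk,agl} and against an oblivious adversary \cite{zhang}. Our lower bound shows
that general dueling bandits behave differently.

We use several known ideas. Restarts and randomly timed replays come from
\cite{ago,wl,sk,agl}. Our count of bad windows follows the bad segments of \cite{sk,agl}, and
the distinction between confined and unconfined runs is from \cite{bs}. Zhang \cite{zhang} also
reserves random rounds for testing a main learner on dyadic intervals. Self-play in dueling
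bandits goes back to \cite{akj,dudik}, and the non-negativity of regret against an equilibrium
is used for time-varying games in \cite{zzlz,apfs}. Our weight update is log-barrier mirror
descent \cite{foster}, which \cite{fiegel} applies to matrix games with bandit feedback. Our
averaging step is in the spirit of Mann's iteration \cite{mann}. Our gauges are CUSUM statistics
\cite{page}, used as stakes in the manner of coin betting \cite{op}. To our knowledge, the new
ingredients are the potential argument behind Lemma~\ref{lem:key}, the recursion built on it,
and the instances in the lower bound.

\section{Problem Setting}

A preference matrix $P\in[0,1]^{K\times K}$ satisfies $P(a,b)+P(b,a)=1$, where $P(a,b)$ is the
probability that $a$ wins a duel against $b$. We write $\delta(a,b)=P(a,b)-1/2$ and extend
$\delta$ bilinearly to distributions on $[K]$. A distribution $u$ is a \emph{von Neumann winner}
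if $\delta(u,b)\ge0$ for all $b$. One always exists, by the minimax theorem. If $a^*$ is a
Condorcet winner, meaning that $\delta(a^*,b)>0$ for all $b\ne a^*$, then the point mass at
$a^*$ is the only von Neumann winner. From now on, ``winner'' means von Neumann winner.

\subsection{Non-Stationary Dueling Bandits}

Let $2\le K\le T$. Arbitrary preference matrices $P_1,\dots,P_T$, with gaps $\delta_t$, are
fixed before play starts. In round $t$ the algorithm chooses arms $(a_t,b_t)$. It observes
$o_t=+1$ with probability $P_t(a_t,b_t)$, and $o_t=-1$ otherwise. Its dynamic regret against a
fixed sequence of distributions $u_1,\dots,u_T$ is
\[
\DR(T)=\sum_{t=1}^T\frac{\delta_t(u_t,a_t)+\delta_t(u_t,b_t)}{2}.
\]

\subsection{Measures of Non-Stationarity}

\begin{defn}[Winner Switches]
Let $I_0,\dots,I_S$ partition $[T]$ into intervals, called \emph{phases}, of lengths
$L_0,\dots,L_S$, and let $u_t$ be constant on each phase. We call $(u_t)$ a \emph{winner
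sequence with $S$ switches} if $u_t$ is a winner of $P_t$ for all $t$. We call it an
\emph{approximate} winner sequence if $\delta_t(u_t,b)\ge-1/\sqrt{L_i}$ for all $i$, all
$t\in I_i$ and all $b\in[K]$.
\end{defn}

Every winner sequence is an approximate one. The relaxation is useful because a mixed winner
can move slightly in every round when the matrices drift.

\begin{exmp}
Let $\delta_t(1,2)=\delta_t(2,3)=\delta_t(3,1)>0$, and let $\sum_{a=1}^3\delta_t(a,b)>0$ for
every $b>3$. Subject to this, the entries may change arbitrarily with $t$. No round has a
Condorcet winner, and the total variation of the matrices can be of order $T$. Still, the
uniform distribution on $\{1,2,3\}$ is a winner throughout, so $S=0$.
\end{exmp}

\section{Proposed Algorithm: \algo}\label{sec:algo}

\algo\ (Algorithm~\ref{alg:main}) maintains a tree of \emph{learners}. Each round enters at the
root and is passed down until some learner plays it. A learner plays either against itself or
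against its parent, and the duels with its parent test the parent's distribution. Fix
$\theta\in[1,K^{1/4}]$ and put
\[
\Lambda=\lceil10^4\log(eT)\rceil,\qquad B=K\Lambda,\qquad f_X=\frac{\theta_X^2}{\Lambda^3B},
\]
where $\theta_X=\theta$ if the learner $X$ is a root and $\theta_X=1$ otherwise. We write $f$
for $f_X$ when $X$ is clear.

\paragraph{Weights.}
A \emph{weight vector} is a vector $y\in(0,\infty)^K$ with $\sum_a1/y_a=1$. It defines the
distribution $p[y]=(1/y_a)_a$. For $z\in(0,\infty)^K$, let $\Pi(z)$ be the unique weight vector
of the form $z+\nu\one$ with $\nu\in\mathbb R$. The operation $\Upd(y;a,o,\eta)$ multiplies
$y_a$ by $1-\eta o$ and then applies $\Pi$.

Each learner has an \emph{anchor} $\by$ and a \emph{live vector} $y$, both initially $K\one$.
The rounds it receives are divided into \emph{stages} $1,2,\dots$, and the anchor is constant
within a stage. The \emph{box} of a stage is the set
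$\{z:\by_a/2\le z_a\le2\by_a\text{ for all }a\}$.

\paragraph{Children.}
A learner $X$ has $2\Lambda$ \emph{slots} for children, two for each
$j\in\{0,\dots,\Lambda-1\}$. Let $m=2^j$.
\begin{itemize}
\item \emph{Monitor slot $j$.} For each $k\ge0$, a new child occupies this slot during stages
$km+1,\dots,(k+1)m$ of $X$.
\item \emph{Replay slot $j$.} Number the rounds of $X$ in the current stage by $1,2,\dots$.
\emph{Window} $k\ge0$ of size $m$ consists of the rounds numbered $km+1,\dots,(k+1)m$. The slot
is used only if $m\ge\Lambda/f$. In that case, at the start of the stage and independently for
each $g\in[T]$, $X$ chooses one window uniformly among those with $g^2\le k<(g+1)^2$. A new child
occupies the slot during each chosen window, until the window or the stage ends.
\end{itemize}
Slots are emptied and filled between rounds, and a child that leaves is deleted with its
descendants. A learner starts when it receives its first round. We ignore learners that receive
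none.

\paragraph{Defenders and Gauges.}
For each child, $X$ keeps a weight vector, called the child's \emph{defender}. The defender of a
monitor is the live vector of $X$ itself. The defender of a replay is a separate vector,
initialized to the anchor of $X$. Each child also has a \emph{gauge} $V$ and a counter $i$. Both
are set to zero when the child enters its slot and whenever $X$ begins a stage. The step sizes
are
\[
\eta_n=\Lambda^{-3}\min\{1,\sqrt{B/n}\},\qquad
\gamma_i=\begin{cases}\Lambda^{-2}/\sqrt i&\text{for a monitor},\\
\Lambda^{-2}/\max\{B,\sqrt{Bi}\}&\text{for a replay}.\end{cases}
\]

\begin{algorithm}[t]
\caption{\algo$(\theta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Create a root.
\FOR{$t=1,\dots,T$}
\STATE Run $\Step(\text{root})$.
\STATE If any learner raised an alarm, delete the tree and create a new root.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
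\caption{$\Step(X)$, when $X$ receives its $n$-th round}\label{alg:step}
\begin{algorithmic}[1]
\STATE Draw an independent \emph{label}: each slot has probability $f$, and \textsf{self} and
\textsf{attack} each have probability $(1-2\Lambda f)/2$.
\IF{the label is a slot occupied by a child $C$}
\STATE Run $\Step(C)$.
\ELSIF{the label is \textsf{attack} and $X$ has a parent}
\STATE Let $z,V,i$ be the defender, gauge and counter that the parent keeps for $X$.
\STATE Draw $a\sim p[y]$ and $b\sim p[z]$ independently. Play $(a,b)$ and observe $o$.
\STATE $\Upd(y;a,o,\eta_n)$.
\STATE $i\leftarrow i+1$;\quad $\Upd(z;b,-o,\gamma_iV)$;\quad
$V\leftarrow\max\{0,V+\gamma_io\}$.
\ELSE
\STATE Draw $a,b\sim p[y]$ independently. Play $(a,b)$, observe $o$, and run
$\Upd(y;a,o,\eta_n)$.
\ENDIF
\IF{$y$ or a defender kept by $X$ is outside the box, or a gauge kept by $X$ is at least $1$}
\STATE If a replay's defender or gauge caused this, let $z$ be its defender. Otherwise let
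$z=\by$.
\STATE End the stage: $\by\leftarrow\Pi\big((\by+y+z)/3\big)$, and then $y\leftarrow\by$.
\STATE If $X$ has now completed $4B$ stages, raise an alarm.
\ENDIF
\end{algorithmic}
\end{algorithm}

Since $2\Lambda f\le1/2$, a round visits at most two learners in expectation. In one round, at
most one of the vectors and one of the gauges kept by $X$ are updated, so the vector $z$ used at
the end of a stage is well defined. Whenever an arm is drawn from a live vector or a defender,
that vector lies in the box of the learner that keeps it.

\subsection{Main Result}

\begin{thm}[Dynamic Regret of \algo]\label{thm:main}
There is a universal constant $c$ with the following property. Let $\theta\in[1,K^{1/4}]$, and
fix any preference sequence and any approximate winner sequence, with phase lengths
$L_0,\dots,L_S$. With probability at least $1-T^{-2}$, and also in expectation, \algo$(\theta)$
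satisfies
\[
\DR(T)\le c\log^8(T)\,\frac K\theta\sum_{i=0}^S\sqrt{L_i}.
\]
If $S=0$, then in the same sense $\DR(T)\le c\log^4(T)\,\theta\sqrt{KT}$.
\end{thm}

The choice $\theta=K^{1/4}$ and the Cauchy--Schwarz inequality give the following.

\begin{cor}\label{cor:main}
Simultaneously for all $S$, \algo$(K^{1/4})$ has
$\E[\DR(T)]\le c\log^8(T)\,K^{3/4}\sqrt{(S+1)T}$.
\end{cor}

\begin{rem}[Tightness]
Section~\ref{sec:lower} shows that, for general preferences, the power of $K$ in
Corollary~\ref{cor:main} and the trade-off in $\theta$ are optimal. The hard instances have no
Condorcet winner, so we claim no optimality for the Condorcet subclass. Our power of $\log T$ is
larger than the one in \eqref{eq:old}. Neither it nor the constants have been optimized.
\end{rem}

\section{Regret Analysis of \algo}\label{sec:analysis}

\paragraph{Challenges without a Condorcet Winner.}
The algorithm of \cite{bs} discards an arm once another arm is seen to beat it. We cannot do
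this, because every arm in the support of a mixed winner may lose to some other arm. Self-play
needs no elimination, but its iterates can keep moving even when the winner is fixed. This is a
problem for replays, since testing a few random windows says little about a distribution that
changes between them.

\paragraph{Key Ideas.}
We make self-play stand still, up to a factor of two, except at $O(K\log T)$ moments. A single
potential function achieves this. It drops by a constant when a vector leaves the box, because
of the averaging step. It also drops by a constant when a child wins too often, because the
defender's step size grows with the gauge. Under a fixed winner the potential can drop by only
$O(B)$ in total, so $4B$ stages prove that the winner has switched. Conversely, the gauges
prevent a child from winning by much, and a child that does not win by much certifies that its
parent has low regret.

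\subsection{Proof Sketch of Theorem~\ref{thm:main}}

Put $A_t=2\delta_t$, so that $o_t$ has mean $A_t(a_t,b_t)$. Let
$\Delta_t(b)=\max\{0,A_t(u_t,b)\}\in[0,1]$, extended linearly to distributions. We identify a
learner $X$ with the set of rounds it receives, including those it passes on. Let $x^X_t=p[\by]$,
where $\by$ is its anchor at the start of round $t$. For a set of rounds $W$, define
\[
D_X(W)=\sum_{t\in W}\Delta_t(x_t^X)\quad(\text{for }W\subseteq X),\qquad
\Phi(W)=\sum_{i=0}^S\sqrt{|W\cap I_i|}.
\]
We call $W$ \emph{confined} if it lies in a single phase. The next three lemmas hold on an event
$\cE$ of probability at least $1-T^{-2}$, defined in Appendix~\ref{app:prelim}.

\begin{lem}[Confined Learners]\label{lem:key}
On $\cE$, a confined learner $X$ completes at most $2B$ stages. Moreover,
$D_Y(X)\le32\Lambda^3\sqrt{B|X|}$ both for $Y=X$ and for the parent $Y$ of $X$, if there is one.
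\end{lem}

The bound for the parent does not require the parent to be confined. We apply it to monitors to
handle runs of stages inside a phase, and to replays to handle stages that contain a switch.

\begin{lem}[Regret of the Anchors]\label{lem:anchor}
On $\cE$, every learner $X$ has $D_X(X)\le1800\,\Lambda^{13/2}B\,\Phi(X)/\theta_X$.
\end{lem}

\begin{lem}[Size of the Children]\label{lem:children}
On $\cE$, if $|X|\ge\Lambda/f_X$, then the children $C$ of $X$ satisfy
\[
\sum_C\sqrt{|C|}\le\frac{\theta_X}{10}\sqrt{|X|},\qquad
\sum_{C\text{ unconfined}}\Phi(C)\le\frac{52\,\theta_X}{\sqrt B}\,\Phi(X).
\]
\end{lem}

An induction over the tree then shows that a non-root learner and its descendants together cost
$\tO(\sqrt{K|X|})$ if $X$ is confined, and $\tO(K\Phi(X))$ otherwise. At a root, the anchors
therefore cost $\tO(K\Phi(X)/\theta)$ and the children cost $\tO(\theta\sqrt K\,\Phi(X))$. These
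two terms balance at $\theta=K^{1/4}$. By Lemma~\ref{lem:key}, a root is replaced only if it has
seen a switch, which lets us sum over roots. Appendix~\ref{app:upper} contains the full proof.

\section{A Matching Lower Bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
There are constants $c>0$ and $K_0$ such that the following holds for $K\ge K_0$ and
$K^3\le R_0\le T/(128K)$. Suppose an algorithm has $\E[\DR(T)]\le R_0$ on every sequence whose
matrices all have the same unique winner. Then there is a sequence with a unique winner in each
round, and with $S+1\le K/\log^2K$, on which
\[
\E[\DR(T)]\ge\frac{c\,K^2T}{R_0\log^5K}.
\]
\end{thm}

\begin{proof}[Proof Overview]
A budget of $R_0$ limits how often the algorithm can test $\Theta(K)$ slightly bad arms. If a
few of them improve for a short time, about $KT/R_0$ regret accrues before this is noticed. We
hide about $K/\log^2K$ such events in one sequence. Each event is also compatible with a fixed
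winner, so even noticing it does not allow the algorithm to explore more.

For that many events to be compatible with one winner, each must harm very few arms. Yet every
arm must be threatened by many others, or the algorithm could stay with one arm and test only
its few rivals. We achieve both by indexing the good arms by sign vectors. An arm is harmed only
when one rival improves for each of its signs. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{cor}\label{cor:lower}
There is a constant $c>0$ such that the following holds for large $K$ and $T\ge K^5$. Suppose an
algorithm has $\E[\DR(T)]\le\kappa\sqrt{(S+1)T}$ on all sequences with a unique winner in each
round. Then $\kappa\ge cK^{3/4}/\log^2K$. If, for some $\theta\in[1,\sqrt K]$, it also has
$\E[\DR(T)]\le\theta\sqrt{KT}$ whenever $S=0$, then $\kappa\ge cK/(\theta\log^4K)$.
\end{cor}

\begin{proof}
For large $K$, the value $R_0=\theta\sqrt{KT}$ lies in the range of Theorem~\ref{thm:lower}. That
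theorem gives $\kappa\sqrt{KT}/\log K\ge cK^2T/(R_0\log^5K)$, which is the second claim. For the
first, take $\theta=K^{1/4}/\log^2K$. Either $\kappa>\theta\sqrt K$, or the second claim applies
with this $\theta$. Both cases give the bound.
\end{proof}

\section{Discussion}

Adapting to an unknown number of winner switches requires no assumption on the preference
matrices. In this generality, the smallest possible factor in front of $\sqrt{(S+1)T}$ is
$K^{3/4}$ up to logarithms, for $T\ge K^5$. With $S$ known it is $\sqrt K$.

\paragraph{Future Work.}
The fixed winner in our lower bound is spread over a constant fraction of the arms. It would be
interesting to determine how the optimal factor depends on the support size of the winners. Our
results also leave open the exact logarithmic factors and the rate for horizons below $K^5$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}

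Appendix~\ref{app:prelim} collects the tools and defines $\cE$.
Appendices~\ref{app:key}--\ref{app:children} prove the three lemmas of
Section~\ref{sec:analysis}, and Appendix~\ref{app:sum} combines them. Throughout we use
$\Lambda\ge10^4$, $\sum_{k\le T}1/k\le\log(eT)\le10^{-4}\Lambda$ and
$\sum_{k\le n}k^{-1/2}\le2\sqrt n$.

\subsection{Preliminaries}\label{app:prelim}

\subsubsection{Phases and Dyadic Blocks}

The function $\Phi$ is monotone and subadditive, and $\sqrt{|W|}\le\Phi(W)\le|W|$. A
\emph{stretch} of $W$ is a set of consecutive elements of $W$. If $W_1,W_2,\dots$ are disjoint
unconfined stretches of $W$, then
\begin{equation}\label{eq:two}
\sum_k\Phi(W_k)\le2\Phi(W).
\end{equation}
Indeed, an unconfined stretch that meets $I_i$ contains the first or the last element of
$W\cap I_i$, so at most two of the $W_k$ meet $I_i$.

Every interval of $\ell$ positive integers is a disjoint union of \emph{dyadic blocks}
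$\{k2^j+1,\dots,(k+1)2^j\}$, with at most two blocks of each size. The square roots of their
sizes sum to at most $2\sqrt\ell/(1-2^{-1/2})\le7\sqrt\ell$.

\subsubsection{Gauges}

\begin{lem}\label{lem:gauge}
Let $o_1,\dots,o_i$ be the outcomes of a child's attacks since its gauge was last reset, and let
$V_0=0,V_1,\dots,V_i$ be the values of the gauge. Then the defender's step sizes
$\gamma_kV_{k-1}$ lie in $[0,\gamma_k]$, and
\begin{equation}\label{eq:gauge}
-\sum_{k\le i}\gamma_kV_{k-1}o_k\le\frac12\sum_{k\le i}\gamma_k^2-\frac12V_i^2 .
\end{equation}
Moreover, for every non-root learner and every $n$, the outcomes of its attacks within its first
$n$ rounds sum to at most $4\Lambda^2\sqrt{Bn}$.
\end{lem}

\begin{proof}
The parent's stage ends when the gauge reaches $1$, so $V_{k-1}<1$ and $V_k\le2$. Summing
$V_k^2\le(V_{k-1}+\gamma_ko_k)^2$ gives \eqref{eq:gauge}. Next,
$\gamma_ko_k\le V_k-V_{k-1}$. Since $V_k\ge0$ and $1/\gamma_k$ is non-decreasing, summation by
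parts gives $\sum_{k\le i}o_k\le V_i/\gamma_i\le2/\gamma_i$.

A monitor lives through at most $4B$ stages of its parent. By Cauchy--Schwarz its total is at
most $2\Lambda^2\sqrt{4Bn}$. A replay lives within one stage. Its total is at most
$n\le\sqrt{Bn}$ if $n\le B$, and at most $2\Lambda^2\sqrt{Bn}$ otherwise.
\end{proof}

\subsubsection{The Potential}

Fix a learner $X$. Let $I$ be the phase containing its first round, let $L=|I|$, and let $u$ be
the benchmark on $I$. Put
\[
v=\Big(1-\frac1T\Big)u+\frac{\one}{KT},\qquad \Psi(y)=\ip vy-\sum_a\log y_a .
\]
For $t\in I$ we have $A_t(u,b)\ge\Delta_t(b)-2/\sqrt L$ and $|A_t(v,b)-A_t(u,b)|\le2/T$. Hence,
for every distribution $q$,
\begin{equation}\label{eq:drift}
A_t(v,q)\ge\Delta_t(q)-4/\sqrt L\qquad(t\in I).
\end{equation}

\begin{lem}\label{lem:pot}
The potential has the following properties.
\begin{enumerate}
\item[(a)] For $0\le\eta\le1/2$, $\Upd(y;a,o,\eta)$ increases $\Psi$ by at most
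$-\eta o\,v_ay_a+\eta o+\eta^2$.
\item[(b)] For every weight vector $y$, $\Psi(y)-\Psi(K\one)\ge\frac12\ip vy-B/1000$.
\item[(c)] Let $\by'=\Pi((\by+y+z)/3)$. Then
$3[\Psi(\by')-\Psi(\by)]\le[\Psi(y)-\Psi(\by)]+[\Psi(z)-\Psi(\by)]$. If $y$ or $z$ is outside the
box of $\by$, this remains true with $1/9$ subtracted on the right.
\end{enumerate}
\end{lem}

\begin{proof}
The convex function $\nu\mapsto\Psi(z+\nu\one)$ has derivative $1-\sum_a1/(z_a+\nu)$, so $\Pi$
never increases $\Psi$. Part (a) follows from $-\log(1-s)\le s+s^2$ for $|s|\le1/2$.

For (b), $v_a\ge1/(KT)$ gives $\log y_a\le v_ay_a/2+\log(2KT)$. Since $\Psi(K\one)=K-K\log K$,
the left side of (b) is at least $\frac12\ip vy-K\log(2eT)$, and $K\log(2eT)\le B/1000$.

For (c), put $r_a=y_a/\by_a$ and $s_a=z_a/\by_a$. Then
\[
\Psi(\by)+\Psi(y)+\Psi(z)-3\Psi\Big(\frac{\by+y+z}3\Big)
=\sum_a\log\frac{((1+r_a+s_a)/3)^3}{r_as_a}.
\]
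By the AM--GM inequality, $((1+r+s)/3)^3\ge((1+r)/2)^2s$. So the $a$-th term is at least
$\log\frac{(1+r_a)^2}{4r_a}\ge0$. If $r_a\notin[1/2,2]$, it is at least $\log(9/8)\ge1/9$. The
same holds with $s_a$ in place of $r_a$.
\end{proof}

Consider a call $\Upd(y;a,o,\eta)$ on the live vector of $X$ or on a defender kept by $X$. Here
$a\sim p[y]$, the other arm is drawn independently from some distribution $q$, and $o$ is the
outcome from the point of view of $a$. Define
\[
Z=\eta o\,(1-v_ay_a)\ \text{ if $X$ plays against itself},\qquad
Z=-\eta o\,v_ay_a\ \text{ otherwise}.
\]
Condition on everything that happened before the two arms were drawn. The factor $y_a$ cancels
the probability of $a$, and $\E[o]=0$ in self-play. Also $\ip vy\ge1$, and in both cases
$\E[Z^2]\le\eta^2\sum_av_a^2y_a$. If the current anchor satisfies $\ip v\by\le B$, then
$\ip vy\le2B$, and so
\begin{equation}\label{eq:Z}
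\E[Z]=-\eta A_t(v,q),\qquad|Z|\le2B\eta,\qquad\E[Z^2]\le2B\eta^2 .
\end{equation}
If the current anchor has $\ip v\by>B$, we set $Z=0$ instead.

\subsubsection{The Good Event}

Let $(Z_k)$ be an adapted sequence, let $\E_k$ be the expectation given the past of $Z_k$, and
let $\lambda>0$ satisfy $|\lambda Z_k|\le1$. With probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:mart}
\sum_{k\le n}Z_k\le\sum_{k\le n}\big(\E_k[Z_k]+\lambda\E_k[Z_k^2]\big)+\frac\Lambda\lambda
\qquad\text{for all }n.
\end{equation}
This is standard. Since $e^s\le1+s+s^2$ for $|s|\le1$, the process
$\exp\sum_{k\le n}(\lambda Z_k-\lambda\E_k[Z_k]-\lambda^2\E_k[Z_k^2])$ is a supermartingale, and
Ville's inequality applies.

For $W\subseteq X$, let $W^\sigma$ be the set of rounds in $W$ to which $X$ gives the label
$\sigma$. Put $H=120\Lambda^3\sqrt{B/f}$. The event $\cE$ requires (E1)--(E4) for every learner
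$X$, together with (E5).

\begin{enumerate}
\item[(E1)] \emph{For every stretch $W$ of $X$ and every slot $\sigma$,
$|W^\sigma|\le2f|W|+\Lambda$.}

For each starting position, this is \eqref{eq:mart} for the indicators of the label, with
$\lambda=1$.

\item[(E2)] \emph{For every stretch $W$ of $X$, every label $\sigma$ of probability $\pi$, and
$Y$ equal to $X$ or its parent, $\pi D_Y(W)\le2D_Y(W^\sigma)+4\Lambda$.}

For each starting position, this is \eqref{eq:mart} for
$-\Delta_t(x^Y_t)\one\{\text{the label is }\sigma\}$, with $\lambda=1/2$. Here $x_t^Y$ is
determined before the label is drawn.

\item[(E3)] \emph{Inequality \eqref{eq:mart} holds for the variables $Z$ of the live vector of
$X$, with $\lambda=10\Lambda/B$. It also holds for the variables $Z$ of each replay defender kept
by $X$, with $\lambda=\Lambda^2/2$.}

These values of $\lambda$ are allowed by \eqref{eq:Z}, because the step sizes are at most
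$\Lambda^{-2}$ and $\Lambda^{-2}/B$, respectively.

\item[(E4)] At the start of a stage of $X$, with anchor distribution $x$, condition on the past
and on all labels that the proper ancestors of $X$ will draw. These labels are independent draws
and may be generated in advance. Together with the past, they determine which rounds $X$
receives for as long as it exists. Each window of the stage thus corresponds to a fixed set of
rounds, whether or not the stage lasts that long. Call a window of size $m$ \emph{bad} if these
rounds all lie in one phase and the sum of $\Delta_t(x)$ over them exceeds $H\sqrt m$.

\emph{For every stage, every size $m\ge\Lambda/f$ and every $n\le T$: if at least
$3\Lambda\sqrt{n/m}$ windows of size $m$ with index $1\le k\le n/m-1$ are bad, then one of them
is chosen.}

The choice of windows is independent of the conditioning. Each of these windows lies in a group
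of $2g+1\le3\sqrt{n/m}$ windows, from which one is chosen. If group $g$ contains $b_g$ of them,
then all are missed with probability $\prod_g(1-b_g/(2g+1))\le e^{-\Lambda}$.

\item[(E5)] \emph{$\DR(T)\le2\sum_t\rho_t+\Lambda$, where $\rho_t$ is the maximum of
$\Delta_t(x_t^Y)$ over the learners $Y$ that receive round $t$.}

The regret of round $t$ is at most $(\Delta_t(a_t)+\Delta_t(b_t))/4\in[0,1]$. Each of the two
arms is drawn from a distribution that is coordinatewise at most $2x_t^Y$ for one such $Y$. Given
everything before the arms are drawn, this variable therefore has mean at most $\rho_t$. Now
apply \eqref{eq:mart} with $\lambda=1$.
\end{enumerate}

For one learner, (E1)--(E4) consist of at most $20\Lambda T^2$ statements. Each fails with
probability at most $e^{-\Lambda}$, given the past at the moment the learner starts. The expected
number of learners is at most $2T$. Hence
$\Prob(\cE^c)\le(40\Lambda T^3+1)e^{-\Lambda}\le T^{-2}$, and all trees are finite almost surely.
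From now on we argue on $\cE$.

\subsection{Confined Learners: Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $X$ be confined, so that $X\subseteq I$ and $|X|\le L$. Let $\by_k$ be its anchor after $k$
completed stages, with $\by_0=K\one$. Consider the end of any round of $X$. Let $k$ be the number
of stages completed by then, and let $y$ be the live vector. Put
\[
\Sigma=\sum\eta_n\Delta_t(q_t),
\]
where the sum is over the rounds so far that $X$ played itself, $n$ is the position of $t$ in
$X$, and $q_t$ is the distribution of the opposing arm. We claim that
\begin{equation}\label{eq:invariant}
\ip v{\by_k}+\frac k{10}+\Sigma\le\frac B5 .
\end{equation}
We use induction over the rounds. Since $\ip v{\by_0}=K\le B$, we may assume that every anchor
used so far satisfies $\ip v\by\le B$. Thus \eqref{eq:Z} applies to every update so far.

\paragraph{The Live Vector.}
By Lemma~\ref{lem:pot}(a), (E3), \eqref{eq:Z} and \eqref{eq:drift}, all calls of \Upd\ on the
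live vector together increase $\Psi$ by at most
\begin{equation}\label{eq:live}
\frac B{10}+\sum_{\text{updates}}\Big(-\eta\Delta_t(q)+\frac{4\eta}{\sqrt L}+21\Lambda\eta^2
+\eta o\,\one\{\text{not self-play}\}\Big).
\end{equation}

First consider the rounds that $X$ played itself. Their first terms sum to $-\Sigma$. Their
second and third terms sum to at most $8\Lambda^{-3}\sqrt B+21\Lambda^{-5}B\log(eT)$. The last
term appears only in attacks. Since $\eta_n$ is non-increasing, Lemma~\ref{lem:gauge} and
summation by parts bound its sum by
\[
4\Lambda^2\sqrt B\sum_{n\le T}\eta_n\big(\sqrt n-\sqrt{n-1}\big)\le\frac{4B\log(eT)}\Lambda .
\]
In total these rounds contribute at most $B/1000-\Sigma$ to the sum in \eqref{eq:live}.

All other updates of the live vector are caused by attacks of monitors. Fix a monitor and a
stage, and let $V$ be the latest value of its gauge in that stage. Drop the non-positive terms
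$-\eta\Delta_t(q)$. By \eqref{eq:gauge}, these updates contribute at most
\[
\sum_i\Big(\frac{4\gamma_i}{\sqrt L}+22\Lambda\gamma_i^2\Big)-\frac{V^2}2
\le\frac8{\Lambda^2}+\frac{22\log(eT)}{\Lambda^3}-\frac{V^2}2\le\frac9{\Lambda^2}-\frac{V^2}2 .
\]
So the $\Lambda$ monitors together contribute at most $1/1000$ in each stage. They contribute at
most $1/1000-1/2$ in a stage that is ended by one of their gauges.

\paragraph{Replay Defenders.}
Let $z$ and $V$ be the defender and gauge of a replay, in a stage with anchor $\by$. Here
$\sum_i\gamma_i^2\le\log(eT)/(\Lambda^4B)$. The same argument, with $\lambda=\Lambda^2/2$, gives
\[
\Psi(z)-\Psi(\by)\le\frac2\Lambda+\sum_i\Big(\frac{4\gamma_i}{\sqrt L}
+\big(\Lambda^2B+\tfrac32\big)\gamma_i^2\Big)-\frac{V^2}2\le\frac1{1000}-\frac{V^2}2 .
\]

\paragraph{Summing Over Stages.}
Apply Lemma~\ref{lem:pot}(c) to each completed stage, and add the change of $\Psi$ along the
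live vector in the current stage. Every completed stage supplies a term $-1/9$ if a vector left
the box, or $-1/2$ if a gauge reached $1$. At most one replay defender enters per stage.
Therefore
\begin{align*}
3[\Psi(\by_k)-\Psi(\by_0)]+[\Psi(y)-\Psi(\by_k)]
&\le\frac B{10}+\frac B{1000}-\Sigma+\frac{2(k+1)}{1000}-\frac k9\\
&\le\frac B9-\Sigma-\frac k{10}.
\end{align*}
The left side equals $2[\Psi(\by_k)-\Psi(\by_0)]+[\Psi(y)-\Psi(\by_0)]$. By
Lemma~\ref{lem:pot}(b), it is at least $\ip v{\by_k}-3B/1000$. This proves
\eqref{eq:invariant}, and in particular $k\le2B$.

Now let $n=|X|$. Since $\Sigma\le B$ and $0\le\Delta_t\le1$, the sum of $\Delta_t(q_t)$ over the
rounds that $X$ played itself is at most $\min\{n,B/\eta_n\}\le\Lambda^3\sqrt{Bn}$. In rounds
labelled \textsf{self} we have $q_t\ge x^X_t/2$. If $X$ has a parent $Y$, then $q_t\ge x_t^Y/2$
in rounds labelled \textsf{attack}. Both labels have probability at least $1/4$. In both cases
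(E2) gives
\[
D_Y(X)\le16\Lambda^3\sqrt{Bn}+16\Lambda\le32\Lambda^3\sqrt{Bn},
\]
which completes the proof. \qed

\subsection{Regret of the Anchors: Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

\begin{lem}\label{lem:certify}
Let $W$ be a confined stretch of $X$. Suppose that $|W|<\Lambda/f$, or that one child occupies
its slot during exactly the rounds $W$ of $X$. Then $D_X(W)\le H\sqrt{|W|}$.
\end{lem}

\begin{proof}
If $|W|<\Lambda/f$, then $D_X(W)\le|W|\le H\sqrt{|W|}$. Otherwise, let $\sigma$ be the slot of
the child. The child's rounds are $W^\sigma$, so it is confined, and $|W^\sigma|\le3f|W|$ by
(E1). Lemma~\ref{lem:key} gives $D_X(W^\sigma)\le32\Lambda^3\sqrt{3Bf|W|}$, which also holds if
$W^\sigma$ is empty. By (E2),
\[
fD_X(W)\le64\Lambda^3\sqrt{3Bf|W|}+4\Lambda\le120\Lambda^3\sqrt{Bf|W|}.\qedhere
\]
\end{proof}

\paragraph{Confined Stages.}
The stages of $X$ that lie inside a phase $I_i$ have consecutive numbers. Split these numbers
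into at most $2\Lambda$ dyadic blocks. The stages of each block form the lifetime of one monitor,
so by Lemma~\ref{lem:certify} they contribute at most $H\sqrt{|X\cap I_i|}$ to $D_X(X)$. All
confined stages together contribute at most $2\Lambda H\Phi(X)$.

\paragraph{Unconfined Stages.}
Let $Q$ be a stage with $n$ rounds, and consider the windows contained in $Q$. By
Lemma~\ref{lem:certify}, no chosen window is bad, and no window of size less than $\Lambda/f$ is
bad. By (E4), the number of bad windows of size $m\le n$ is therefore at most
$1+3\Lambda\sqrt{n/m}\le4\Lambda\sqrt{n/m}$.

Split each set $Q\cap I_i$ into windows, with at most two of each size. The square roots of all
their sizes sum to at most $7\Phi(Q)$. As long as the partition contains a bad window, replace it
by its two halves. This process stops, because windows of size one are not bad. Splitting a
window of size $m$ increases the sum of square roots by less than $\sqrt{2m}$, and no window is
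split twice. Each final window $W$ is confined and not bad, so $D_X(W)\le H\sqrt{|W|}$. As there
are at most $\Lambda$ sizes,
\[
D_X(Q)\le H\Big(7\Phi(Q)+\sum_m4\Lambda\sqrt{n/m}\,\sqrt{2m}\Big)\le7\Lambda^2H\,\Phi(Q).
\]
By \eqref{eq:two}, the unconfined stages together contribute at most $14\Lambda^2H\Phi(X)$.

Hence $D_X(X)\le15\Lambda^2H\Phi(X)$. Since $H=120\Lambda^{9/2}B/\theta_X$, this is the claim.
\qed

\subsection{Size of the Children: Proof of Lemma~\ref{lem:children}}\label{app:children}

Let $n=|X|\ge\Lambda/f$, and recall that $X$ has at most $4B$ stages. A monitor slot holds at
most $4B$ children, which share at most $3fn$ rounds by (E1). For this slot,
$\sum_C\sqrt{|C|}\le\sqrt{12Bfn}$.

In a stage $Q$, at most $\sqrt{|Q|/m}$ replays of size $m$ start, because the $g$-th one starts
after at least $g^2m$ rounds. Each receives at most $3fm$ rounds by (E1). For a replay slot we
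thus also get $\sum_C\sqrt{|C|}\le\sum_Q\sqrt{3f|Q|}\le\sqrt{12Bfn}$. Summing over the $2\Lambda$
slots gives at most $7\theta_X\sqrt{n/\Lambda}\le\theta_X\sqrt n/10$, which is the first claim.

For the second claim, fix a slot $\sigma$ and let $h=\lceil\Lambda/f\rceil\le n$. Cut $X$ into
stretches with lengths in $[h,2h)$. By (E1), each contains at most $6\Lambda$ rounds labelled
$\sigma$. At most $|X\cap I_i|/h$ of the stretches lie in $I_i$. By \eqref{eq:two}, at most
$2\Phi(X)/\sqrt h$ of them are unconfined. Hence
\[
\Phi(X^\sigma)\le\sum_i\sqrt{\frac{6\Lambda|X\cap I_i|}h}+\frac{12\Lambda\Phi(X)}{\sqrt h}
\le13\sqrt{\Lambda f}\,\Phi(X).
\]
The children in slot $\sigma$ are disjoint stretches of $X^\sigma$. Apply \eqref{eq:two} again
and sum over the $2\Lambda$ slots. The result is
$52\Lambda^{3/2}\sqrt f\,\Phi(X)=52\theta_XB^{-1/2}\Phi(X)$. \qed

\subsection{Summing Over the Tree and Over Restarts}\label{app:sum}

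Let $R(X)=\sum_{t\in X}\max_Y\Delta_t(x_t^Y)$, where $Y$ ranges over $X$ and those of its
descendants that receive round $t$. Then $R(X)\le|X|$ and $R(X)\le D_X(X)+\sum_CR(C)$, where $C$
ranges over the children of $X$. Put $\alpha=64\Lambda^3\sqrt B$ and
$\beta=4000\Lambda^{13/2}B$. We show by induction from the leaves that
\begin{equation}\label{eq:induct}
R(X)\le\theta_X\alpha\sqrt{|X|}\ \text{ if $X$ is confined},\qquad
R(X)\le\frac\beta{\theta_X}\Phi(X)\ \text{ for every $X$}.
\end{equation}
If $|X|<\Lambda/f$, then $R(X)\le|X|\le\Lambda^2\sqrt{B|X|}/\theta_X$, which implies both bounds.
Otherwise Lemma~\ref{lem:children} applies. Recall that $\theta_C=1$ for every child.

If $X$ is confined, then so are its children, and Lemmas~\ref{lem:key} and~\ref{lem:children}
give
\[
R(X)\le\Big(\frac\alpha2+\frac{\theta_X\alpha}{10}\Big)\sqrt{|X|}\le\theta_X\alpha\sqrt{|X|}.
\]
For general $X$, use the first bound in \eqref{eq:induct} for confined children and the second
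for the others. With Lemmas~\ref{lem:anchor} and~\ref{lem:children}, and with
$\theta_X^2\le\sqrt K\le\sqrt B/100$, we obtain
\[
R(X)\le\Big(\frac{0.45\beta}{\theta_X}+\frac{\theta_X\alpha}{10}
+\frac{52\theta_X\beta}{\sqrt B}\Big)\Phi(X)\le(0.45+0.01+0.52)\frac\beta{\theta_X}\Phi(X).
\]
This proves \eqref{eq:induct}.

The successive roots partition $[T]$ into intervals. By Lemma~\ref{lem:key}, a learner that
raises an alarm is unconfined, and then so is its root. Thus every root except possibly the last
is unconfined, and \eqref{eq:two} gives $\sum_{\text{roots}}\Phi(X)\le3\sum_i\sqrt{L_i}$. By (E5),
\[
\DR(T)\le2\sum_{\text{roots}}R(X)+\Lambda\le\frac{6\beta}\theta\sum_{i=0}^S\sqrt{L_i}+\Lambda .
\]
If $S=0$, there is a single root and it is confined, so $\DR(T)\le2\theta\alpha\sqrt T+\Lambda$.
Since $\beta=O(K\log^8T)$ and $\alpha=O(\sqrt K\log^4T)$, both bounds of Theorem~\ref{thm:main}
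hold on $\cE$. The complement of $\cE$ adds at most $1/T$ to the expectation. \qed

\section{Missing Details from Section~\ref{sec:lower}}\label{app:lower}

We prove Theorem~\ref{thm:lower}, with $K$ sufficiently large throughout. The notation of this
appendix is independent of Appendix~\ref{app:upper}. We describe preferences by skew-symmetric
matrices $A=2\delta$, so the regret of round $t$ is $(A_t(u_t,a_t)+A_t(u_t,b_t))/4$. Hiding a
change in a rarely explored window is a classical device \cite{gm}. Our task is to repeat it
almost $K$ times while one fixed winner remains valid.

\subsection{The Instances}

Let $r$ be the largest even integer with $n:=2^r\le K/4$, so that $n>K/16$. Put
\[
\varepsilon=\frac8n,\quad s=\Big\lfloor\frac n{16r^2}\Big\rfloor,\quad
J=\Big\lfloor\frac nr\Big\rfloor,\quad m=\frac1{100r\varepsilon^2},\quad
w=\Big\lfloor\frac{JmT}{512nR_0}\Big\rfloor,\quad M=\Big\lfloor\frac T{sw}\Big\rfloor .
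\]
The upper bound on $R_0$ gives $512nR_0\le T$, so $w\ge1$. The lower bound on $R_0$ gives
$sJm\le n^4\le nR_0$, so $sw\le T$ and $sM\ge T/(2w)$. Divide the horizon into $s$ \emph{epochs},
each made of $M$ \emph{windows} of $w$ rounds. Leftover rounds are added to the last epoch,
outside its windows.

\paragraph{Arms.}
There are $n$ \emph{core} arms, indexed by $G=\{\pm1\}^r$. There is an arm $b_\sigma$ for each
$\sigma\in G$. For each $j\in[J]$ there is a \emph{team} of $2r$ arms $d_{j,l,z}$, where
$l\in[r]$ and $z\in\{\pm1\}$. These are at most $4n\le K$ arms. Any remaining arms are
\emph{fillers}.

\paragraph{Matrices.}
Fix disjoint sets $G^i_{l,z}\subseteq G$ of size $4r$, for $i\in[s]$, $l\in[r]$ and
$z\in\{\pm1\}$. We call them \emph{cells}. They cover $8r^2s\le n/2$ core arms. Let $h^i_{l,z}$
be the indicator function of $G^i_{l,z}$ divided by $4r$. The \emph{base matrix} of epoch $i$ is
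zero between any two core arms and between any two non-core arms. For $g\in G$, it has
$A(a,g)=-1/2$ for every filler $a$, and
\[
A(d_{j,l,z},g)=h^i_{l,z}(g)-\varepsilon,\qquad
A(b_\sigma,g)=\frac1r\Big(\frac12\one\{g=\sigma\}-\sum_{l=1}^rh^i_{l,\sigma_l}(g)\Big).
\]
The \emph{$(\sigma,j)$-matrix} of epoch $i$ is obtained by adding $\varepsilon$ to
$A(d_{j,l,\sigma_l},g)$ for all $l\in[r]$ and $g\in G$. We call these $r$ arms \emph{raised}. The
remaining entries follow by skew-symmetry, and all entries lie in $[-1/2,1/2]$.

Let $u^{\sigma,j}$ put mass $1/2$ on $b_\sigma$ and mass $1/(2r)$ on each raised arm. In the
$(\sigma,j)$-matrix the terms $h^i_{l,\sigma_l}$ cancel, so that
\begin{equation}\label{eq:victim}
A(u^{\sigma,j},a)=\frac1{4r}\one\{a=\sigma\}\qquad\text{for every arm }a.
\end{equation}
In particular, $u^{\sigma,j}$ is a winner of this matrix.

\paragraph{The Random Sequence.}
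For each epoch $i$, independently draw a fair coin and a uniform triple
$(\sigma^i,j_i,k_i)\in G\times[J]\times[M]$. Epoch $i$ is \emph{open} if every cell contains
fewer than $2r$ of $\sigma^1,\dots,\sigma^{i-1}$, counted with multiplicity. It is \emph{active}
if it is open and its coin shows heads. An active epoch $i$ uses its $(\sigma^i,j_i)$-matrix in
window $k_i$. All other rounds use the base matrix of their epoch.

The number of $\sigma^1,\dots,\sigma^s$ in a given cell is binomial with mean $4rs/n\le1/8$. It
reaches $2r$ with probability at most $8^{-2r}=n^{-6}$. There are at most $n$ cells, so each
epoch is open with probability at least $1/2$.

\subsection{Two Winner Sequences}

Fix a draw. For every active epoch $i$, remove from $G$ the arm $\sigma^i$ and the $r$ cells
$G^i_{l,\sigma^i_l}$. If the number of remaining arms is even, remove one more arm that lies in
no cell. Call the remaining set $U$, and let $u$ be uniform on $U$. Then $|U|$ is odd and
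$|U|\ge n/2-s-1\ge n/4$. By the definition of an open epoch, a cell that was not removed has
lost at most $2r$ of its $4r$ arms. Hence $\ip{h^i_{l,z}}u=0$ for a removed cell, and
\[
\frac1{2|U|}\le\ip{h^i_{l,z}}u\le\frac1{|U|}\le\frac4n\qquad\text{for every other cell}.
\]

\begin{lem}\label{lem:fixed}
The distribution $u$ is a winner in every round. In an epoch that is not active,
$A_t(u,a)\ge1/(4n)$ for every non-core arm $a$.
\end{lem}

\begin{proof}
Consider a round of epoch $i$. The payoff of $u$ is $0$ against core arms and $1/2$ against
fillers. Against a team arm that is not raised, it is at least $\varepsilon-4/n=4/n$. Against a
raised arm it is $0$, because the cell of that arm was removed. Finally,
\[
A_t(u,b_\sigma)=\frac1r\Big(\sum_l\ip{h^i_{l,\sigma_l}}u-\frac{u_\sigma}2\Big).
\]
If the epoch is not active, none of its cells was removed, and this is at least
$(r-1)/(2r|U|)\ge1/(4n)$. If it is active and $\sigma=\sigma^i$, then $u_\sigma=0$. If it is
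active and $\sigma\ne\sigma^i$, then some cell $G^i_{l,\sigma_l}$ was not removed, and the sum is
at least $1/(2|U|)\ge u_\sigma/2$.
\end{proof}

Each draw thus has two winner sequences. The \emph{constant} one is $u$. The \emph{switching}
one equals $u^{\sigma^i,j_i}$ in window $k_i$ of each active epoch $i$, and $u$ elsewhere. It has
$S+1\le2s+1\le K/\log^2K$.

\paragraph{Breaking Ties.}
An arbitrarily small perturbation makes either sequence the only winner sequence. Let $q$ be its
element in round $t$. The support of $q$ has odd size ($|U|$ or $r+1$), and $A_t$ vanishes
between arms of the support. Arrange the support in a cycle, writing $a^+$ and $a^-$ for the
successor and predecessor of $a$. Define a skew-symmetric matrix $A'$ by
$A'(a,a^+)=1/(q_aq_{a^+})$, by $A'(a,b)=1$ for $a$ inside and $b$ outside the support, and by
zero for all other pairs. Then $A'(q,b)$ is $0$ on the support and $1$ off it.

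So for small $\zeta>0$, $q$ is a winner of $A_t+\zeta A'$, and it strictly beats every arm
outside its support. Any winner $q'$ of this matrix therefore lives on that support, and
satisfies $q'_{b^-}/q_{b^-}\ge q'_{b^+}/q_{b^+}$ for every $b$ in it. Since the cycle is odd,
$q'=q$.

Expected regret is continuous in $\zeta$. Letting $\zeta\to0$, the hypothesis of
Theorem~\ref{thm:lower} bounds the expected regret against the constant sequence by $R_0$, for
every unperturbed draw. By the same continuity, it suffices to prove the lower bound for the
switching sequence of some unperturbed draw.

\subsection{Change of Measure}

Let $\Prob_i$ denote the law conditioned on epoch $i$ being open with tails. Let
$\Prob_{i,\sigma,j,k}$ denote the law conditioned on epoch $i$ being active with triple
$(\sigma,j,k)$. For window $k$ of epoch $i$, let
\begin{itemize}
\item $N_{ik}$ be the number of rounds in which a non-core arm is played,
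\item $Y_{ikj}$ be the number of rounds in which an arm of team $j$ meets a core arm,
\item $X_{ik\sigma}$ be the number of rounds in which $a_t$ is the core arm $\sigma$.
\end{itemize}
Then $\sum_jY_{ikj}\le N_{ik}$ and $w-N_{ik}\le\sum_\sigma X_{ik\sigma}\le w$.

Regret against $u$ is non-negative in every round, and each epoch is open with tails with
probability at least $1/4$. Lemma~\ref{lem:fixed} therefore gives
$R_0\ge\frac1{64n}\sum_{i,k}\E_i[N_{ik}]$. The average $\bar N$ of $\E_i[N_{ik}]$ over $(i,k)$
thus satisfies
\begin{equation}\label{eq:budget}
\bar N\le\frac{128nR_0w}T\le\frac14\min\{w,Jm\}.
\end{equation}

Fix $(i,\sigma,j,k)$. Whether epoch $i$ is open depends only on earlier epochs. So the histories
under $\Prob_i$ and $\Prob_{i,\sigma,j,k}$ have the same law before window $k$ of epoch $i$. Let
$\mathcal L$ be the likelihood ratio of $\Prob_{i,\sigma,j,k}$ to $\Prob_i$ at the end of that
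window. It has one factor $1+\xi$ for each duel in the window between a raised arm and a core
arm, and there are at most $Y_{ikj}$ such duels. Here $\xi=o\varepsilon/(1+o\mu)$, where $o$ is
the outcome for the raised arm and $\mu\in[-1/2,1/2]$ is its mean in the base matrix.

Under $\Prob_i$, the variables $\xi$ are martingale differences with $|\xi|\le2\varepsilon$. Let
$\Xi$ be the sum of the first $\lfloor m\rfloor$ of them, padded with zeros if there are fewer.
On the event $Y_{ikj}\le m$, the inequality $\log(1+\xi)\ge\xi-\xi^2$ gives
$\log\mathcal L\ge\Xi-4\varepsilon^2m\ge\Xi-1/2$. By the Azuma--Hoeffding inequality,
\[
\Prob_i\big(\mathcal L<1/e,\ Y_{ikj}\le m\big)\le\Prob_i(\Xi<-1/2)
\le\exp\Big(-\frac1{32\varepsilon^2m}\Big)\le e^{-3r}\le\frac1{4n}.
\]
Since $0\le X_{ik\sigma}\le w$, it follows that
\[
\E_{i,\sigma,j,k}[X_{ik\sigma}]=\E_i[\mathcal LX_{ik\sigma}]
\ge\frac1e\Big(\E_i\big[X_{ik\sigma}\one\{Y_{ikj}\le m\}\big]-\frac w{4n}\Big).
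\]
Sum over $\sigma$, use $\Prob_i(Y_{ikj}>m)\le\E_i[Y_{ikj}]/m$, and average over $(i,j,k)$. By
\eqref{eq:budget},
\[
\frac1{sJM}\sum_{i,j,k,\sigma}\E_{i,\sigma,j,k}[X_{ik\sigma}]
\ge\frac1e\Big(w-\bar N-\frac{w\bar N}{Jm}-\frac w4\Big)\ge\frac w{4e}.
\]

Regret against the switching sequence is non-negative in every round. Epoch $i$ is active with
triple $(\sigma,j,k)$ with probability at least $1/(4nJM)$. In that case, by \eqref{eq:victim},
each round counted by $X_{ik\sigma}$ costs at least $1/(16r)$. Averaged over the draw, the
expected regret against the switching sequence is therefore at least
\[
\frac1{16r}\cdot\frac s{4n}\cdot\frac w{4e}=\Omega\Big(\frac w{r^3}\Big)
=\Omega\Big(\frac{K^2T}{R_0\log^5K}\Big),
\]
where we used $s=\Theta(n/r^2)$, $w=\Theta(n^2T/(r^2R_0))$, $n=\Theta(K)$ and
$r=\Theta(\log K)$. Some draw attains this average, which proves Theorem~\ref{thm:lower}. \qed

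\end{document}
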